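# The weakest interactions that stabilise a heterogeneous linear dynamical system are antagonistic

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear dynamical systems with prescribed growth rates that have a negative sum, at least one rate being positive. We ask which real interaction matrices bring all eigenvalues into the closed left half-plane with the least mean square strength, when every pair of variables is allowed to interact. For every system size, we prove that each local minimiser is antagonistic, in the sense that reciprocal couplings are negatively correlated. For large systems whose distribution of growth rates has negative mean and finite variance, and gives weight to positive rates, we obtain the minimal strength exactly. The correlation of the global minimisers then converges to a value below $-1/\sqrt2$. For bounded growth rates, the known spectral edge of the random model can be nonpositive only if the interactions are at least $\sqrt{2+2\sqrt2}\approx2.2$ times stronger than the optimal ones. All three bounds are sharp.

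## 1 Introduction

Let $x_1(t),\dots,x_n(t)$ be real variables that evolve according to

$$\partial_t x_j=D_jx_j+\sum_{k\ne j}B_{jk}x_k .\tag{1}$$

Here $D_j$ is the growth rate of variable $j$ in isolation, and the $B_{jk}$ are the interactions. The origin is asymptotically stable when the leading eigenvalue $\lambda_1$ of $\mathbf A=\mathbf D+\mathbf B$ has a negative real part, where $\mathbf D=\mathrm{diag}(D_1,\dots,D_n)$.

Since the work of May [1], it has been common to draw $\mathbf B$ at random, with entries of variance $\sigma^2/n$ and a correlation coefficient $\tau$ between $B_{jk}$ and $B_{kj}$. Interactions with $\tau<0$ are called antagonistic, and they are known to favour stability [2]. Heterogeneous growth rates were studied by Barabás, Michalska-Smith and Allesina [3] and by Curé and Neri [4]. Reference [4] found that random antagonistic interactions can stabilise a system in which a finite fraction of the $D_j$ are positive, whereas uncorrelated ones cannot.

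This finding invites the converse question. Suppose that we assume no ensemble, and only ask that the interactions stabilise the system and be as weak as possible. *How weak can they be, and do they have to be antagonistic?* Stability alone does not force antagonism: as we show below, suitably structured interactions stabilise large systems at any correlation $\tau\in(-1,1)$.

Several earlier results bear on this question. Crauel, Damm and Ilchmann proved that every real matrix with negative trace can be stabilised by adding an antisymmetric matrix [5]. Lelièvre, Nier and Pavliotis constructed nonreversible drifts that optimise the relaxation rate, without minimising their norm [6]. In ecology, a preference for predator-prey couplings has been inferred from eigenvalue bounds [7] and observed numerically in a spectral control scheme [8]. The closest optimisation problem is that of the nearest stable matrix, in which the diagonal may change as well. It is nonconvex, and the algorithms of Refs. [9, 10] do not guarantee a global minimum.

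Here we solve the problem with a prescribed diagonal. Our main result is that every locally weakest stabiliser is antagonistic, at every system size. We also determine the global minimum and compare it with the threshold of the random model. We are not aware of earlier results of this kind.

Section 2 defines the problem, and Sec. 3 reduces it to a problem about vectors. Sections 4 and 5 treat finite and infinitely large systems, respectively. Section 6 derives consequences for stability, including the comparison with random interactions, and Sec. 7 is a discussion. The longer proofs are in the appendices.

## 2 Weakest stabilisers for prescribed growth rates

We assume throughout that

$$D_1\ge\dots\ge D_n,\qquad D_1>0,\qquad \sum_jD_j<0 .\tag{2}$$

The system is thus unstable without interactions. The last condition is necessary for asymptotic stability, because $\mathrm{Tr}\,\mathbf A=\sum_jD_j$.

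A *stabiliser* is a real matrix $\mathbf B$ with zero diagonal such that all eigenvalues of $\mathbf D+\mathbf B$ have nonpositive real parts. We include the marginal case so that minima are attained. Requiring $\mathrm{Re}\,\lambda_1<0$ gives the same infima, as shown in Sec. 3.

Write $\mathbf B=\mathbf S+\mathbf K$ with $\mathbf S$ symmetric and $\mathbf K$ antisymmetric, and let $\|\cdot\|$ be the Frobenius norm. The strength and the correlation of $\mathbf B$ are defined by

$$\sigma^2(\mathbf B)=\frac{\|\mathbf B\|^2}{n},\qquad \tau(\mathbf B)=\frac{\sum_{j\neq k}B_{jk}B_{kj}}{\sum_{j\ne k}B_{jk}^2}=\frac{\|\mathbf S\|^2-\|\mathbf K\|^2}{\|\mathbf S\|^2+\|\mathbf K\|^2}.\tag{3}$$

In the random model these converge to the parameters $\sigma^2$ and $\tau$.

It is useful to let the two parts of $\mathbf B$ have different prices. We therefore minimise the cost

$$E_w(\mathbf B)=w\|\mathbf S\|^2+\|\mathbf K\|^2,\qquad w>0,\tag{4}$$

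over all stabilisers. The *weakest stabilisers* are the global minimisers for $w=1$. In this case the cost is $\sum B_{jk}^2$, which does not depend on the signs of the couplings.

## 3 Reduction to the spectrum of the symmetric part

We write $\xi\prec h$ if the vectors $\xi$ and $h$ have the same sum and, for each $i$, the sum of the $i$ largest entries of $\xi$ is at most the corresponding sum for $h$. We use three classical facts.

* **Schur–Horn theorem** [11]. A real symmetric matrix with eigenvalues $h$ is orthogonally similar to a matrix with diagonal $\xi$ if and only if $\xi\prec h$.
* **Fan's theorem** [12]. If $\xi$ lists the real parts of the eigenvalues of a real matrix, and $h$ lists the eigenvalues of its symmetric part, then $\xi\prec h$.
* **Convexity** [13]. If $\xi\prec h$ and $f$ is convex, then $\sum_i f(\xi_i)\le\sum_i f(h_i)$.

Let $h_1\ge\dots\ge h_n$ be the eigenvalues of $\mathbf H=\mathbf D+\mathbf S$, and let $\xi_i=\mathrm{Re}\,\lambda_i$. Then $\vec D\prec h$ and $\xi\prec h$. Since $\mathrm{Tr}\,\mathbf A^2=\|\mathbf H\|^2-\|\mathbf K\|^2$, we have

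$$\|\mathbf S\|^2=|h|^2-|\vec D|^2,\qquad \|\mathbf K\|^2=|h|^2-|\xi|^2+\sum_i(\mathrm{Im}\,\lambda_i)^2 .\tag{5}$$

To construct stabilisers we use the Schur basis as a variable, an idea that also underlies Ref. [10]. Take a symmetric matrix $\mathbf H$ with diagonal $\vec D$ and an orthogonal matrix $\mathbf Q$. Let $\mathbf T$ be the upper triangular matrix whose symmetric part is $\mathbf Q^T\mathbf H\mathbf Q$, and set

$$\mathbf A(\mathbf H,\mathbf Q)=\mathbf Q\mathbf T\mathbf Q^T .\tag{6}$$

This matrix depends continuously on $(\mathbf H,\mathbf Q)$. Its symmetric part is $\mathbf H$, so its diagonal is $\vec D$, and its eigenvalues are the diagonal entries of $\mathbf Q^T\mathbf H\mathbf Q$. By the Schur–Horn theorem, every pair $(h,\xi)$ with $\vec D\prec h$ and $\xi\prec h$ is therefore realised by a matrix with real spectrum.

We can now optimise $\xi$ at fixed $h$. Let $m\geq2$ be the first index for which $h_1+\dots+h_m\le0$, and denote this sum by $-r$. The vector

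$$\xi^*=(0,\dots,0,-r,h_{m+1},\dots,h_n)$$

is nonincreasing, and its partial sums are $\min\{0,h_1+\dots+h_i\}$. Hence $\xi^*\prec h$, and every nonpositive vector $\xi\prec h$ satisfies $\xi\prec\xi^*$ and $|\xi|\le|\xi^*|$. It follows from Eq. (5) that

$$\min_{\mathbf B} E_w(\mathbf B)=\min_{h\succ\vec D}F(h),\qquad F(h)=w\big(|h|^2-|\vec D|^2\big)+\sum_{i\le m}h_i^2-r^2 .\tag{7}$$

In particular, $F(\vec D)$ is the least cost of an antisymmetric stabiliser.

Replacing each $\xi_i^*$ by $(1-\epsilon)\xi_i^*+\epsilon\sum_jD_j/n$ preserves the majorisation and makes all eigenvalues negative. Asymptotically stable systems therefore approach the minimum (7).

## 4 Systems of finite size

### 4.1 All local minimisers are antagonistic

**Theorem 1.** *Assume (2), and let $\mathbf B$ be a local minimiser of $E_w$ among stabilisers. Then:*

1. *The spectrum of $\mathbf D+\mathbf B$ is real, and the algebraic multiplicity of zero is at least the number of $j$ with $D_j\ge0$.*
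2. *If $D_j\ge0$, then $B_{jk}=-B_{kj}$ for all $k$.*
3. *We have $\|\mathbf K\|^2>w^2\|\mathbf S\|^2+\sum_{j:D_j>0}D_j^2$.*

*In particular, every local minimiser of $\sigma(\mathbf B)$ satisfies*

$$\sum_{j\ne k}B_{jk}B_{kj}<-\sum_{j:D_j>0}D_j^2,\qquad\text{and hence}\qquad\tau(\mathbf B)<0 .\tag{8}$$

The proof is in Appendix A. A stabiliser with $\tau(\mathbf B)\geq0$ can thus always be weakened by an arbitrarily small change. Once no such change is possible, every link of an unstable variable is of predator-prey type, with equal and opposite couplings.

The bound $\tau<0$ cannot be replaced by a negative constant, even for global minimisers. If $N$ growth rates equal $1/(2N)$ and another $N$ equal $-1$, then the weakest stabilisers have $\tau\to0$ as $N\to\infty$ (Appendix B).

### 4.2 The global minimum

**Proposition 2.** *Let $h$ minimise $F$ in Eq. (7). Either $h=\vec D$, or there are indices $i_0<m<i_1$ and numbers $0<y<z$ such that*

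$$h_i=\begin{cases}-y,&i_0<i\le m,\\ -z,&m<i\le i_1,\\ D_i,&\text{otherwise,}\end{cases}\qquad\text{with}\quad -y>D_{i_0+1}.\tag{9}$$

The proof is in Appendix B. For a given triple $(i_0,m,i_1)$, the trace fixes $z$ as an affine function of $y$. The ordering of $h$, the relation $h\succ\vec D$, and the inequalities $\sum_{i<m}h_i\ge0\ge\sum_{i\le m}h_i$ confine $y$ to an interval, on which $F$ is a polynomial of degree at most two. The global minimum thus follows from $O(n^3)$ elementary minimisations.

For example, take $\vec D=(1,-2,-2)$ and $w=1$. Then $h=(1,-y,y-4)$ with $1\le y\le2$, and $F=2(2-y)^2+2y$. The minimum is $7/2$, and it is attained by

$$\mathbf A=\begin{pmatrix}1&-\sqrt3/2&-\sqrt3/2\\ \sqrt3/2&-2&1/2\\ \sqrt3/2&1/2&-2\end{pmatrix},$$

whose eigenvalues are $0$, $-1/2$ and $-5/2$. Every antisymmetric stabiliser costs at least $4$. In this optimum two predators share one prey and are mutualists of each other, so the antagonism in Eq. (8) need not hold pair by pair.

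## 5 Infinitely large systems

### 5.1 General distributions of growth rates

Let $\langle\cdot\rangle$ denote the average over a distribution $p_D$. We call $p_D$ *admissible* if $\langle D^2\rangle<\infty$, $\langle D\rangle<0$, and $D>0$ with positive probability. We assume that the empirical distribution of the $D_j$ converges to $p_D$ weakly and with its second moment. This holds almost surely for independent samples from $p_D$.

Set $\kappa=\sqrt{w/(1+w)}$. For $b>0$, let $\phi_b(x)$ equal $0$ for $x\le-b$, equal $1$ for $x\ge-\kappa b$, and be linear in between. Choose $b$ such that

$$\big\langle\phi_b(D)\max\{D,-\kappa b\}\big\rangle=0,\tag{10}$$

and define, with $[x]_+=\max\{x,0\}$,

$$s_w=\big\langle[(D+b)(-\kappa b-D)]_+\big\rangle,\qquad k_w=\big\langle\phi_b(D)\,(\max\{D,-\kappa b\})^2\big\rangle .\tag{11}$$

**Theorem 3.** *Let $p_D$ be admissible. Equation (10) has a solution, and $s_w$ and $k_w$ do not depend on the solution chosen. Every sequence of global minimisers of $E_w$ satisfies*

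$$\|\mathbf S\|^2/n\to s_w,\qquad\|\mathbf K\|^2/n\to k_w .$$

*At finite $n$, under assumption (2) and with Eqs. (10) and (11) evaluated for the empirical distribution,*

$$n(ws_w+k_w)\le\min E_w\le n(ws_w+k_w)+b^2 .\tag{12}$$

The proof is in Appendix C. The construction given there sorts the variables into three classes. Those with $D_j\ge-\kappa b$ have only antisymmetric links. Those in the band $-b<D_j<-\kappa b$ also have symmetric couplings among themselves. Those with $D_j\le-b$ need not interact at all.

Inside the band we have $(x+b)(-\kappa b-x)\le(1-\kappa)^2b^2\phi_b(x)$, while positive growth rates contribute only to $k_w$. Therefore

$$s_w<\frac{(1-\kappa)^2}{\kappa^2}\,k_w .\tag{13}$$

For $w=1$ we have $\kappa=1/\sqrt2$, and the strength and correlation of the weakest stabilisers converge to

$$\sigma_{\min}^2=s_1+k_1,\qquad\tau_*=\frac{s_1-k_1}{s_1+k_1}<-\frac1{\sqrt2}.\tag{14}$$

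The example at the end of Sec. 4.1 escapes this bound because its limiting distribution gives no weight to positive rates.

### 5.2 Bimodal distribution

Let $D=d_-<0$ with probability $p$, and $D=d_+>0$ otherwise. Put $v=(1-p)d_+$, so that admissibility means $0<v<p|d_-|$. Equation (10) gives $b=|d_-|+(1-\kappa)v/(\kappa p)$, and

$$s_w=\frac{(1-\kappa)^2}{\kappa}\,v\Big(|d_-|-\frac vp\Big),\qquad k_w=v\Big(d_++\kappa|d_-|+(1-\kappa)\frac vp\Big).$$

Hence

$$\sigma_{\min}^2=v\Big(d_++c\,|d_-|+(1-c)\frac vp\Big),\qquad c=2(\sqrt2-1).\tag{15}$$

As $d_+\to0$ we get $\tau_*\to-1/\sqrt2$, so the constant in Eq. (14) is sharp.

### 5.3 Uniform distribution

Let $p_D$ be uniform on $[d_-,d_+]$, with $d_+>0$ and $d_-\le-2^{1/4}d_+$. For $w=1$ we find $b=2^{1/4}d_+$, and

$$\sigma_{\min}^2=\frac{1+2^{7/4}-2^{5/4}}{3}\,\frac{d_+^3}{d_+-d_-},\qquad\tau_*\approx-0.979 .\tag{16}$$

## 6 Consequences for the stability of linear dynamical systems

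In Secs. 6.1–6.3 we keep the assumptions of Sec. 5.1.

### 6.1 Random interactions are more than twice as strong as necessary

Let $p_D$ have bounded support with upper edge $d_+$. For the random model, the cavity equations of Ref. [4] place the right edge of the spectrum at

$$\lambda_{\rm edge}=u+\tau\sigma^2\Big\langle\frac1{u-D}\Big\rangle,\qquad u=\inf\Big\{x>d_+:\ \sigma^2\Big\langle\frac1{(x-D)^2}\Big\rangle\le1\Big\}.\tag{17}$$

The infimum also covers the case in which the boundary equation has no root above $d_+$. For complex Gaussian interactions with $|\tau|<1$, it follows from Ho's results [14] that Eq. (17) is the right edge of the limiting spectral distribution. The next theorem is a statement about this formula.

**Theorem 4.** *Let $p_D$ be admissible with bounded support, and let $\tau\in[-1,1]$. If $\lambda_{\rm edge}\le0$, then*

$$\sigma^2\ge2(1+\sqrt2)\,\sigma_{\min}^2 .\tag{18}$$

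*No larger constant is valid for all such $p_D$ and $\tau$.*

The proof is in Appendix D. The gap can be much larger than Eq. (18) requires, as two distributions used in Ref. [4] show.

| $p_D$ | $\sigma_{\min}$ | $\tau_*$ | Threshold of Eq. (17) at $\tau=-1$ |
|---|---|---|---|
| Bimodal, $p=0.9$, $d_-=-1$, $d_+=0.1$ | 0.096 | −0.74 | 0.39 |
| Uniform on $[-2.1,0.1]$ | 0.017 | −0.98 | 0.26 |

### 6.2 Structured interactions can stabilise at any correlation

*For each $\tau\in(-1,1)$ there is a $w$ with $(s_w-k_w)/(s_w+k_w)=\tau$. Among sequences of stabilisers with $\tau(\mathbf B)\to\tau$, the least limiting value of $\sigma^2(\mathbf B)$ is $s_w+k_w$.*

The existence of $w$ is shown in Appendix C.4, and the minimisers of $E_w$ attain the stated value. Conversely, every such sequence obeys

$$\frac{E_w(\mathbf B)}n=\sigma^2(\mathbf B)\,\frac{w(1+\tau)+1-\tau+o(1)}2\ \ge\ ws_w+k_w-o(1),$$

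and $ws_w+k_w=(s_w+k_w)[w(1+\tau)+1-\tau]/2$.

Equation (11) thus parametrises the best possible stability boundary in the $(\sigma,\tau)$ plane. In contrast, Eq. (17) gives $\lambda_{\rm edge}>0$ whenever $\tau\ge0$.

### 6.3 Nearly optimal systems can have a size-independent margin

By Theorem 1, exact minimisers have a highly degenerate zero eigenvalue. This degeneracy is not needed to come close to $\sigma_{\min}$.

*Let the $D_j$ be uniformly bounded and let $\sigma>\sigma_{\min}$. There are constants $L,\gamma,C>0$ such that, for all large $n$, some $\mathbf B$ with $\sigma(\mathbf B)\le\sigma$ and at most $L$ nonzero entries per row gives $|\vec x(t)|\le Ce^{-\gamma t}|\vec x(0)|$ for all $t\ge0$.*

To see this, deal the sorted growth rates cyclically into $\lfloor n/L\rfloor$ groups. For large $n$, each group has $L$ or $L+1$ members, and its distribution function is within $2/L$ of that of the whole system. In each group, use a weakest stabiliser for the shifted rates $D_j+2\gamma$. By Eq. (12) and the continuity shown in Appendix C.1, the cost per variable is at most $\sigma^2$ when $L$ is large and $\gamma$ is small. The resulting blocks of $\mathbf A$ have bounded size, bounded norm, and eigenvalues with real parts at most $-2\gamma$. Their Schur forms give the claimed decay.

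### 6.4 Selection for stability produces antagonism

Fix $n$ and growth rates that satisfy (2). In the centred real Gaussian model with $|\tau|<1$, the density of $\mathbf B$ is proportional to

$$\exp\Big(-\frac{nE_w(\mathbf B)}{2\sigma^2(1-\tau)}\Big),\qquad w=\frac{1-\tau}{1+\tau}.$$

The asymptotically stable systems form an open set on which the infimum of $E_w$ is given by Eq. (7). By Laplace's method, as $\sigma\to0$ the law of $\mathbf B$ conditioned on stability concentrates on the compact set of global minimisers of $E_w$. For $\tau=0$, Theorem 1 then shows that independent couplings, once conditioned on stability, have $\tau(\mathbf B)<0$ with a probability that tends to one.

## 7 Discussion

In random matrix models, antagonism is an assumption about the ensemble. We have shown that it also follows from requiring stability with interactions that cannot be weakened. This holds at any size and for all local minima. For the global minima of large systems the correlation is below $-1/\sqrt2$, although exact antisymmetry is in general not optimal.

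The proofs use two features of the problem: strength is measured by a mean square, and all pairs may interact. It would be interesting to know what survives when the interactions are confined to a given undirected graph, or when each variable has its own budget. We also do not know whether the conclusion of Sec. 6.4 holds at fixed $\sigma$ as $n\to\infty$.

Finally, the results concern linear systems. In a nonlinear model, changing the interactions usually moves the fixed point, and with it the diagonal of the Jacobian. This leads to a different optimisation problem.

## Appendix A: Proof of Theorem 1

### A.1 Changing a diagonal by small rotations

Call a real symmetric matrix $\mathbf M$ *flexible* if the following holds. Whenever symmetric matrices $\mathbf M_\nu\to\mathbf M$ and vectors $\xi_\nu\to\mathrm{diag}\,\mathbf M$ satisfy $\sum_i(\xi_\nu)_i=\mathrm{Tr}\,\mathbf M_\nu$, there are orthogonal matrices $\mathbf R_\nu\to\mathbf 1$ with $\mathrm{diag}(\mathbf R_\nu^T\mathbf M_\nu\mathbf R_\nu)=\xi_\nu$ for large $\nu$. The next lemma is close in spirit to the perturbation arguments of Chen and Li [15].

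**Lemma.** *After a permutation of its indices, every real symmetric matrix is a direct sum of flexible blocks such that, for any two blocks, the largest eigenvalue of one is at most the smallest eigenvalue of the other.*

*Proof.* Suppose first that the graph of nonzero off-diagonal entries of $\mathbf M$ is connected. An infinitesimal rotation in the $(i,j)$ plane changes the diagonal at the rate $\pm2M_{ij}(\vec e_i-\vec e_j)$. These vectors span the space of vectors with zero sum, so $\mathbf M$ is flexible by the implicit function theorem. Matrices of size one are trivially flexible.

Next, let $\mathbf M'$ and $\mathbf M''$ be flexible, and suppose that the largest eigenvalue of each exceeds the smallest eigenvalue of the other. We claim that $\mathbf M=\mathbf M'\oplus\mathbf M''$ is flexible.

For $\theta\ge0$, let $\mathbf R(\theta)$ be the rotation by $\theta$ in the plane spanned by a bottom eigenvector of $\mathbf M'$ and a top eigenvector of $\mathbf M''$. For $\theta\le0$, exchange top and bottom. Conjugating $\mathbf M$ by $\mathbf R(\theta)$ changes the trace of its first block by a positive multiple of $\mathrm{sign}(\theta)\sin^2\theta$.

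By the intermediate value theorem, there are angles $\theta_\nu\to0$ for which both diagonal blocks of $\mathbf R(\theta_\nu)^T\mathbf M_\nu\mathbf R(\theta_\nu)$ have the traces required by $\xi_\nu$. These blocks converge to $\mathbf M'$ and $\mathbf M''$, so small rotations within them produce the diagonal $\xi_\nu$. This proves the claim.

Now start from the connected components, and merge pairs of blocks in this way until no such pair is left. ∎

### A.2 Structure of a local minimiser

*Step 1: the spectrum is real.* Suppose that a real Schur form of $\mathbf A$ has a $2\times2$ diagonal block with nonreal eigenvalues. The antisymmetric part of this block is nonzero; multiply it by $1-\epsilon$. For small $\epsilon$ the two eigenvalues stay nonreal and keep their real part. The matrix $\mathbf H$ is unchanged and $\|\mathbf K\|$ decreases, which contradicts local minimality.

Hence $\mathbf A=\mathbf A(\mathbf H,\mathbf Q)$ for some $\mathbf Q$. By Eq. (5), a matrix of this form has cost

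$$E_w=(1+w)\|\mathbf H\|^2-w|\vec D|^2-|\xi|^2,\qquad\xi=\mathrm{diag}(\mathbf Q^T\mathbf H\mathbf Q),\tag{19}$$

and it defines a stabiliser exactly when all $\xi_i\le0$.

*Step 2: there is a single nontrivial block.* Apply the lemma to $\mathbf Q^T\mathbf H\mathbf Q$. If one block had two negative diagonal entries, a small change of $\mathbf Q$ would move them apart at fixed sum and increase $|\xi|^2$. So each block has a diagonal of the form $(0,\dots,0,-r)$ with $r\ge0$, up to order.

In a flexible block of size at least two, each diagonal entry can be both raised and lowered by a rotation. It therefore lies strictly between the extreme eigenvalues of the block. Such a block has a positive eigenvalue and an eigenvalue below $-r$, and the ordering in the lemma allows at most one of these blocks. There is exactly one, because $h_1\ge D_1>0$.

Let $\mathbf P$ be the orthogonal projection onto the span of the corresponding columns of $\mathbf Q$. Then $\mathbf P$ commutes with $\mathbf H$, and

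$$\mathrm{Tr}\,\mathbf P\mathbf H=-r,\qquad\|\mathbf K\|^2=\|\mathbf P\mathbf H\|^2-r^2 .\tag{20}$$

The other columns of $\mathbf Q$ are eigenvectors of $\mathbf H$ with nonpositive eigenvalues. By the ordering, these eigenvalues do not exceed any eigenvalue of $\mathbf H$ on the range of $\mathbf P$. In particular, they are strictly negative.

*Step 3: variation of $\mathbf H$.* Let $\mathbf Z$ be symmetric with zero diagonal. If $r=0$, assume also that $\mathrm{Tr}\,\mathbf P\mathbf Z\le0$. Replace $\mathbf H$ by $\mathbf H+\epsilon\mathbf Z$ with $\epsilon>0$ small.

By flexibility, a small rotation within the range of $\mathbf P$ brings the diagonal of the nontrivial block to $(0,\dots,0,-r+\epsilon\,\mathrm{Tr}\,\mathbf P\mathbf Z)$. We keep the other columns of $\mathbf Q$, for which the $\xi_i$ remain negative. This gives stabilisers that tend to $\mathbf B$ as $\epsilon\to0$. Differentiating Eq. (19) at $\epsilon=0$, we obtain

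$$\mathrm{Tr}\,\mathbf Z\,[\,w\mathbf H+(\mathbf H+r)\mathbf P\,]\ge0 .$$

If $r>0$, this linear function of $\mathbf Z$ vanishes identically. If $r=0$, it is nonnegative whenever $\mathrm{Tr}\,\mathbf P\mathbf Z\le0$, so it equals $-\rho\,\mathrm{Tr}\,\mathbf P\mathbf Z$ for some $\rho\ge0$. In both cases there is a $\rho\ge r$ such that

$$\boldsymbol\Delta=w\mathbf H+(\mathbf H+\rho)\mathbf P\quad\text{is diagonal.}\tag{21}$$

*Step 4: conclusion.* Group the variables according to the value of $\Delta_{jj}$. Since $\mathbf H$ and $\mathbf P$ commute with $\boldsymbol\Delta$, both are block diagonal with respect to these groups. On a group $G$ with value $\delta$, Eq. (21) gives

$$\mathbf H_G=-y\mathbf P_G-z(\mathbf 1-\mathbf P_G),\qquad y=\frac{\rho-\delta}{1+w},\quad z=-\frac\delta w,$$

so that $w(z-y)=y-\rho$.

Call $G$ *mixed* if $\mathbf S_G\neq0$. In a mixed group, $y\ne z$ and both eigenvalues occur. Step 2 then gives $z>y$, and hence $y>\rho\ge r\ge0$. The growth rates in $G$ lie in $[-z,-y]$, so they are negative.

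Consequently, if $D_j\ge0$, then row $j$ of $\mathbf S$ vanishes. This proves claim 2. It also shows that $\vec e_j$ is an eigenvector of $\mathbf H$ with nonnegative eigenvalue, so $\vec e_j$ lies in the range of $\mathbf P$. That range also contains an eigenvector with negative eigenvalue. Since $\xi$ has at least $\mathrm{rank}\,\mathbf P-1$ zero entries, claim 1 follows.

In a mixed group, $\mathbf S_G$ is $z-y$ times the off-diagonal part of $\mathbf P_G$. With $\ell=\mathrm{rank}\,\mathbf P_G\ge1$, we get

$$w^2\|\mathbf S_G\|^2<\ell(y-\rho)^2\le\ell(y-r)^2\le\ell y^2-r^2=\|\mathbf P_G\mathbf H_G\|^2-r^2 .$$

The variables with $D_j>0$ lie outside the mixed groups, and each contributes $D_j^2$ to $\|\mathbf P\mathbf H\|^2$. If there is a mixed group, summing over all mixed groups and using Eq. (20) gives claim 3. If there is none, then $\mathbf S=0$, and claim 3 follows from Eq. (20) because $\mathbf P\mathbf H$ has an eigenvalue below $-r$. ∎

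## Appendix B: Global minimisers at finite size

*Proof of Proposition 2.* Put $\Gamma_i=\sum_{j\le i}(h_j-D_j)\ge0$, so that $\Gamma_0=\Gamma_n=0$. Suppose that $\Gamma_i>0$ and $h_i>h_{i+1}$ for some $i\ne m$. Moving these two entries slightly towards each other preserves $h\succ\vec D$, $m$ and $r$, and it lowers $F$. Hence $\Gamma_i>0$ and $i\ne m$ imply $h_i=h_{i+1}$.

Let $i_0$ and $i_1>i_0+1$ be successive zeros of $\Gamma$. Then $h_{i_0+1}>D_{i_0+1}$. The vector $h$ cannot be constant on $i_0<i\le i_1$, since it would equal the mean of the $D_i$ there, which is at most $D_{i_0+1}$. So $i_0<m<i_1$ and $h_m>h_{m+1}$. There is therefore at most one such pair of zeros. As $h_m<0$, Eq. (9) follows. ∎

*Sharpness of $\tau<0$.* Let $w=1$, let $N\geq2$ rates equal $1/(2N)$, and let another $N$ equal $-1$. Keep the positive entries of $\vec D$, replace one entry $-1$ by $-1/2$, and lower the other negative entries equally. This gives $F=1/2+O(1/N)$, whereas $F(\vec D)>3/4$.

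For large $N$ a minimiser thus has the form (9). The inequalities $0>-y>D_{i_0+1}$ and $D_{i_0}\ge-y$ force $i_0=N$. With $\ell=m-N$ and $r=\ell y-1/2\in[0,y)$, we have

$$\|\mathbf S\|^2=\sum_{i>N}(h_i+1)^2\ge\ell(1-y)^2,\qquad\|\mathbf K\|^2=\frac1{4N}+\ell y^2-r^2 .$$

If $\ell\ge2$, the cost is at least $2(1-y)^2+y^2\ge2/3$. Hence $\ell=1$, and the cost is at least $1/2+(y-1/2)^2$. It follows that $y\to1/2$. Both $\|\mathbf K\|^2$ and $\|\mathbf S\|^2$ then tend to $1/4$, so $\tau\to0$.

## Appendix C: Proof of Theorem 3

### C.1 Existence and continuity

Write $\chi_b(x)=\phi_b(x)\max\{x,-\kappa b\}$. This function is continuous and nonincreasing in $b$, and $|\chi_b(x)|\le|x|$. It tends to $[x]_+$ as $b\to0$ and to $x$ as $b\to\infty$. Thus Eq. (10) has a solution.

If $b<b'$ are both solutions, then $p_D$ has no mass in $(-b',-\kappa b)$, because $\chi_{b'}<\chi_b$ there. Both solutions then give $s_w=0$ and the same $k_w$.

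Choose $b_1<b_2$ with $\langle\chi_{b_1}\rangle>0>\langle\chi_{b_2}\rangle$. These inequalities persist under small changes of $w$ and of $p_D$, in the topology of weak convergence with second moments. The solutions therefore stay in $[b_1,b_2]$, and their limit points solve the limiting equation. The integrands in Eq. (11) are jointly continuous in $(x,b,\kappa)$ and grow at most quadratically in $x$. Hence $s_w$ and $k_w$ are continuous in $(w,p_D)$.

### C.2 Derivation of Eq. (12)

In this subsection, averages refer to the empirical distribution.

*Lower bound.* Put $\beta=2\kappa b/(1+\kappa)$ and

$$\psi_b(x)=\begin{cases}x^2+\beta x,&x\ge-\kappa b,\\-w(x+b)^2,&-b\le x\le-\kappa b,\\0,&x\le-b.\end{cases}\tag{22}$$

Using $w=\kappa^2/(1-\kappa^2)$, one checks on each interval that

$$\psi_b(x)=w[(x+b)(-\kappa b-x)]_++\phi_b(x)(\max\{x,-\kappa b\})^2+\beta\chi_b(x).$$

Therefore $\langle\psi_b\rangle=ws_w+k_w$.

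The function $\psi_b$ is continuously differentiable, and $-2w\le\psi_b''\le2$ away from the two junctions. So $wx^2+\psi_b(x)$ is convex, and $\psi_b(x)\le x^2+\beta x$ everywhere. Moreover $\psi_b(x)\le0$ for $x\le0$, since $\beta>\kappa b$.

Take any $h\succ\vec D$. Set $y=-h_m$ and $t=\sum_{i<m}h_i=y-r\in(0,y]$. Then

$$\psi_b(-y)\le\min\{0,y^2-\beta y\}\le\frac ty\,(y^2-\beta y).$$

Since $y^2-r^2=t(y+r)$, it follows that

$$\sum_i\psi_b(h_i)\le\sum_{i<m}h_i^2+ty\le\sum_{i\le m}h_i^2-r^2 .$$

By convexity,

$$F(h)\ge\sum_i\big[wh_i^2+\psi_b(h_i)\big]-w|\vec D|^2\ge\sum_i\psi_b(D_i)=n(ws_w+k_w).$$

*Upper bound.* If no $D_i$ lies in the band $(-b,-\kappa b)$, then the entries $D_i\ge-\kappa b$ sum to zero by Eq. (10). Taking $h=\vec D$ and replacing these entries by zeros in $\xi$ gives $\mathbf S=0$ and $\|\mathbf K\|^2=nk_w$.

Otherwise, write the sum of $\phi_b(D_i)$ over the band as $\ell+f$, with $\ell$ an integer and $0\le f<1$. Form $h$ from $\vec D$ by replacing the entries in the band with

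* $\ell$ copies of $-\kappa b$,
* one entry $-y=-b+f(1-\kappa)b$, and
* copies of $-b$ in the remaining places.

This preserves the sum. At most one new entry is not an endpoint of the band, so $h\succ\vec D$. Bounding $x^2$ by its chord over the band gives $|h|^2-|\vec D|^2\le ns_w$.

By Eq. (10), the entries $D_i\ge-\kappa b$ and the $\ell$ copies of $-\kappa b$ together sum to $f\kappa b\in[0,y)$. Replace all of them by zeros, and replace $-y$ by $f\kappa b-y$. The result is a nonpositive vector $\xi\prec h$ with $|h|^2-|\xi|^2\le nk_w+b^2$.

In either case, Sec. 3 provides a stabiliser with

$$\|\mathbf S\|^2\le ns_w,\qquad\|\mathbf K\|^2\le nk_w+b^2 .\tag{23}$$

This proves Eq. (12).

### C.3 Convergence of the minimisers

By Eq. (12) and continuity, $\min E_w/n\to V(w)=ws_w+k_w$. Evaluating $E_w$ on the stabiliser (23) built for another weight $w'$ gives $V(w)\le ws_{w'}+k_{w'}$.

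Let $(s,k)$ be a limit point of the bounded sequence $(\|\mathbf S\|^2,\|\mathbf K\|^2)/n$ along minimisers of $E_w$. Then $ws+k=V(w)$, and for every $w'>0$,

$$V(w)+(w'-w)s=w's+k\ge V(w')\ge V(w)+(w'-w)s_{w'} .$$

Letting $w'\to w$ from both sides gives $s=s_w$, and hence $k=k_w$. ∎

### C.4 Range of the correlation

The ratio $s_w/k_w$ is continuous in $w$, and by Eq. (13) it tends to zero as $w\to\infty$.

As $w\to0$ we have $\kappa\to0$. Equation (10) implies $\kappa b\ge\langle[D]_+\rangle$, so $b\to\infty$ and $\phi_b\to1$ pointwise. Along any subsequence with $\kappa b\to a\in(0,\infty]$, dominated convergence gives $\langle\max\{D,-a\}\rangle=0$. Since $\langle D\rangle<0$, the event $D<-a$ has positive probability. Fatou's lemma then gives $s_w\to\infty$, while $k_w\le\langle D^2\rangle$.

Thus $s_w/k_w$ takes every positive value, as used in Sec. 6.2.

## Appendix D: Proof of Theorem 4

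Here $w=1$, $\kappa=1/\sqrt2$ and $\beta=cb$, with $c=2(\sqrt2-1)$. By Appendix C, $\sigma_{\min}^2=\langle\psi_b\rangle$.

Since $u\ge d_+>0$, we may rescale $D$ and $\sigma$ so that $u=1$. Monotone convergence gives $\sigma^2\langle(1-D)^{-2}\rangle\le1$. Put $g=\langle(1-D)^{-1}\rangle$. From $\lambda_{\rm edge}\le0$ and $\tau\ge-1$ we obtain

$$g\ge\frac1{\sigma^2},\qquad\Big\langle\frac D{(1-D)^2}\Big\rangle=\Big\langle\frac1{(1-D)^2}\Big\rangle-g\le0 .\tag{24}$$

We show below that there are $\alpha\in(0,1)$ and $\theta\ge0$ such that

$$\psi_b(x)(1-x)^2\le c\,q(x)\quad\text{for all }x\le1,\qquad q(x)=\alpha x^2+\theta x+\alpha(1-\alpha).\tag{25}$$

We can write $q(x)=\alpha(1-x)^2-\alpha^2(1-x)+(\theta+2\alpha-\alpha^2)x$. Dividing Eq. (25) by $(1-x)^2$, averaging, and using Eq. (24), we get

$$\sigma_{\min}^2\le c\Big(\alpha-\frac{\alpha^2}{\sigma^2}\Big)\le\frac{c\,\sigma^2}4 .$$

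This is Eq. (18), because $4/c=2(1+\sqrt2)$.

*Proof of Eq. (25) for $b\le1$.* Take $q(x)=(x+\kappa)^2/2$, for which $\alpha=1/2$. For $x\le0$ we have $\psi_b\le0\le q$. For $0\le x\le1$,

$$\psi_b(x)(1-x)^2\le x(1+x)(1-x)^2\le x\le2c\kappa x\le c\,q(x).$$

*Proof of Eq. (25) for $b>1$.* Put $b'=b-1/16$ and $\alpha=b'/(1+b')$, so that $b'(1-\alpha)=\alpha$. The polynomial

$$q(x)=(x+b')\big(\alpha x+(1-\alpha)^2\big)$$

has the required form. We distinguish three ranges of $x$.

(a) For $x\le-b'$, both factors of $q$ are nonpositive, because $b'^2(1+b')>1$. Hence $q\ge0\ge\psi_b$.

(b) For $x=-t$ with $0\le t\le b'$, we have $q\ge-t(b'-t)$. It suffices to show that $-\psi_b(-t)(1+t)^2\ge c\,t(b'-t)$. If $t\ge\kappa b$, the left side is

$$(b-t)^2(1+t)^2\ge\tfrac14(b'-t)\cdot4t=t(b'-t).$$

If $t\le\kappa b$, the left side is at least

$$t(cb-t)(1+2t)=c\,t(b-t)+t^2\big[2(cb-t)-(1-c)\big].$$

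The bracket is at least $2(c-\kappa)-(1-c)>0$.

(c) For $0\le x\le1$, we have $(x+cb)(1-x)\le c(x+b)$ because $cb\ge1-c$. Also $x+b\le(b/b')(x+b')$. It therefore suffices to show that

$$bx(1-x)-\alpha b'x\le\alpha(1-\alpha).$$

Since $b-\alpha b'=\alpha+1/16\le2\alpha$, the left side is at most $2\alpha x-b'x^2\le\alpha^2/b'=\alpha(1-\alpha)$.

*Sharpness.* Let $\tau=-1$, and let $D$ equal $-1$ or $a\in(0,1)$ with equal probabilities. Choose

$$u=\frac{a+\sqrt a}{1-\sqrt a},\qquad\sigma^2=\frac{2a(1+u)^2}{1+a}.$$

Then $u-a=\sqrt a\,(1+u)$. This gives $\sigma^2\langle(u-D)^{-2}\rangle=1$ and $\lambda_{\rm edge}=\sigma^2\langle D(u-D)^{-2}\rangle=0$. As $a\to0$ we have $\sigma^2\sim2a$, while Eq. (15) gives $\sigma_{\min}^2\sim ca/2$. The ratio tends to $4/c$. ∎
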